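# On the Approximation Error of Manhattan Non-negative Matrix Factorization for Low-Rank Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Manhattan non-negative matrix factorization (MahNMF) is intended for data of low rank, yet a non-negative matrix of rank $k$ may need arbitrarily many non-negative bases to be reproduced exactly. We ask how fast the approximation error on such data decreases with the number $r$ of bases, uniformly in the feature dimensionality. Vector quantization gives the order $r^{-1/(k-1)}$, and approximation by polytopes gives $r^{-2/(k-2)}$. We show that the worst-case exponent is in fact $(2+o(1))/\sqrt{k}$. For $k\ge9$, every non-negative matrix of rank $k$ has relative Manhattan error at most $r^{-2/(\sqrt k+1)+o(1)}$. For $k\ge441$, some matrices have error at least a constant times $r^{-2/(\lfloor\sqrt k\rfloor-20)}$. Accuracy $\varepsilon$ therefore takes $\varepsilon^{-\sqrt k/2+\mathcal O(1)}$ bases in the worst case. The same exponents hold for the Kullback-Leibler loss, and the exponent for the squared Euclidean loss also has order $1/\sqrt k$.**

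***Index Terms*—Manhattan distance, non-negative matrix factorization, approximation error, non-negative rank, vector quantization.**

## I. INTRODUCTION

High-dimensional observations often lie close to a subspace of small dimensionality. For non-negative observations, non-negative matrix factorization (NMF) [1] exploits this structure by writing each example as an additive combination of $r$ non-negative bases. Manhattan NMF (MahNMF) [2] measures the residual in the $\ell_1$ norm, so that it tolerates sparse corruption of the low-rank part. The sample complexity of such factorizations is studied in [3], [4], and the computational complexity of the $\ell_1$ problem in [5].

Liu and Tao [6] split the expected reconstruction error of MahNMF into an estimation error and an approximation error. By comparison with vector quantization, they bounded the latter by $\mathcal O(r^{-1/m})$, where $m$ is the feature dimensionality. They called this order optimal, on the basis of representations with a single non-zero coefficient. However, $r^{-1/m}>2/3$ whenever $r\le m$, so this bound exhibits no decay.

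A rate of decay becomes meaningful once low rank is made a hypothesis. Suppose that the data span only $k$ dimensions, while $m$ is arbitrary. Then $k$ signed bases give zero error. No fixed number of non-negative bases does so, even for $k=3$ [7]. The remaining error is the price of non-negativity, and it raises two questions:

1) How fast does the approximation error on rank-$k$ data decrease with $r$?
2) Which data make it decrease most slowly?

To our knowledge, the best general answer to the first question comes from the theorems of Dudley [8] and Bronshtein and Ivanov [9]. The normalized data lie in a convex body of dimension $k-1$. Quantizing this body gives $\mathcal O(r^{-1/(k-1)})$, and replacing it by a polytope with $r$ vertices gives $\mathcal O(r^{-2/(k-2)})$. Smaller descriptions are known for special bodies, such as balls [10] and random polytopes in the ball [11]. Barvinok [12] approximated low-rank non-negative matrices using semidefinite, instead of non-negative, factorizations.

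Square roots occur in two neighboring problems. Work on the log-rank conjecture [13]–[15] finds constant submatrices of relative size $2^{-\mathcal O(\sqrt k)}$ in Boolean matrices of rank $k$, and [16] extends this to matrices with separated entries. Fawzi [17], following [18], proved an $e^{c\sqrt d}$ lower bound for polyhedral approximations of the $d\times d$ semidefinite cone at constant accuracy. These results do not give a rate as the error tends to zero.

We prove that the error is $\mathcal O(r^{-\gamma})$ for every $\gamma<2/(\sqrt k+1)$ when $k\ge9$. For $k=100$, for example, the exponent rises from $1/49$ to $2/11$. We then show that squared moduli of complex inner products have error at least of order $r^{-2/(\lfloor\sqrt k\rfloor-20)}$. Together, these results answer both questions for large $k$, including the leading constant in the exponent.

Section II defines the problem. Sections III and IV state the upper and lower bounds. Section V contains the proofs, and Section VI concludes.

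## II. PROBLEM SETUP

### A. Notation

For matrices, $\|\cdot\|_1$ is the sum of the absolute entries, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. We write $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$, and $A\circ B$ for the entrywise product. Powers of matrices and inequalities between matrices are also entrywise, and a scalar stands for the corresponding constant matrix.

The non-negative rank $\operatorname{rank}_+A$ is the least number of non-negative rank-one matrices with sum $A$. It is subadditive, and it is submultiplicative under $\circ$. A *scaling* of $A$ is a matrix $(y_iA_{ij}z_j)$ with $y_i,z_j\ge0$. Scaling increases neither the rank nor the non-negative rank.

### B. MahNMF and Its Approximation Error

Following [6], for bases $W\in\mathbb R_+^{m\times r}$ and a random example $x\in\mathbb R_+^m$, put
$$f_W(x)=\min_{h\in\mathbb R_+^r}\|x-Wh\|_1,\qquad R(W)=Ef_W(x).$$
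The *approximation error* is $R(W_r)=\inf_WR(W)$.

*Definition 1:* The worst-case relative error at rank $k$ is
$$\mathcal E_k(r)=\sup_X\ \inf_{\operatorname{rank}_+\hat X\le r}\frac{\|X-\hat X\|_1}{\|X\|_1},$$
where $X$ ranges over the non-zero non-negative matrices of all sizes with rank at most $k$. The *approximation exponent* is
$$\gamma(k)=\sup\{\gamma:\mathcal E_k(r)=\mathcal O(r^{-\gamma})\}.$$

*Lemma 1:* $\mathcal E_k(r)$ equals the supremum of $R(W_r)/E\|x\|_1$ over all $m$ and all distributions on $\mathbb R_+^m$ that are supported in a subspace of dimension at most $k$ and satisfy $0<E\|x\|_1<\infty$.

We define $\gamma_{\rm KL}(k)$ and $\gamma_{\rm NMF}(k)$ by replacing the ratio in Definition 1 with $D(X\|\hat X)/\|X\|_1$ and $\|X-\hat X\|_F^2/\|X\|_F^2$, respectively. Here
$$D(A\|B)=\sum_{ij}\big(A_{ij}\ln(A_{ij}/B_{ij})-A_{ij}+B_{ij}\big).$$

## III. APPROXIMATION ERROR UPPER BOUND

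*Theorem 1:* Let $k\ge9$ and $0<\gamma<2/(\sqrt k+1)$. There is a constant $C=C(k,\gamma)$ such that, for all $r\ge1$,
$$\mathcal E_k(r)\le Cr^{-\gamma}.$$

No density, smoothness or separability is assumed, and $C$ does not depend on $m$. Since $f_W$ is 1-Lipschitz, Lemma 1 extends the bound to data with a low-rank part and a corruption.

*Corollary 1:* Let $x=x'+x''$, where $x'$ is non-negative and lies in a fixed subspace of dimension $k$. With $k,\gamma,C$ as in Theorem 1,
$$R(W_r)\le E\|x''\|_1+Cr^{-\gamma}E\|x'\|_1 .$$

The exponent comes from an elementary inequality. A normalized data matrix is a joint distribution, and its canonical correlations $1=s_1\ge\dots\ge s_k\ge0$ satisfy
$$\sum_ls_l^2\ge\frac2{\sqrt k+1}\sum_ls_l .$$
We repeatedly reweight the rows and columns by small, negatively correlated random factors. This removes mass at the rate $\sum s_l^2$, while the weights spread out at the rate $\sum s_l$. The first rate governs the accuracy, and the second governs the number of bases.

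Factorization norms are used to obtain a square root of the rank in [13], [14]. The small random reweightings are in the spirit of Eldan's stochastic localization [19], and the last step of our proof is Maurey's sampling argument [20].

## IV. APPROXIMATION ERROR LOWER BOUND

*Theorem 2:* Let $k\ge441$. There is a constant $c=c(k)>0$ such that, for all $r\ge1$,
$$\mathcal E_k(r)\ge c\,r^{-2/(\lfloor\sqrt k\rfloor-20)}.$$

The hard matrices are samples of the kernel $|u_0+v_0+\sum_{l=1}^du_lv_l|^2$ in complex variables, with $d=\lfloor\sqrt k\rfloor-2$. Combining the two theorems gives our main conclusion.

*Corollary 2:* For $k\ge441$,
$$\frac{\sqrt k-21}2\le\frac1{\gamma(k)}\le\frac{\sqrt k+1}2 .$$
In particular, $\sqrt k\,\gamma(k)\to2$ as $k\to\infty$.

The proofs also cover the two other losses considered in [6].

*Theorem 3:* We have
$$\frac2{\sqrt k+1}\le\gamma_{\rm KL}(k)\le\frac2{\lfloor\sqrt k\rfloor-20},\qquad \frac2{\sqrt k-1}\le\gamma_{\rm NMF}(k)\le\frac3{\lfloor\sqrt k\rfloor-20}.$$
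The lower bounds hold for $k\ge9$, and the upper bounds for $k\ge441$.

## V. PROOFS

### A. Auxiliary Results

Let $P\ge0$ have rank at most $k$, row sums $a_i>0$ and column sums $b_j>0$. Put $B_{ij}=P_{ij}/\sqrt{a_ib_j}$. By the Cauchy-Schwarz inequality,
$$y^TBz\le\Big(\sum_{ij}P_{ij}y_i^2/a_i\Big)^{1/2}\Big(\sum_{ij}P_{ij}z_j^2/b_j\Big)^{1/2}=\|y\|_2\|z\|_2 .$$
All singular values of $B$ are therefore at most one, and
$$\|B\|_F^2\le\|B\|_*\le k.\tag{1}$$

We use the standard inequality
$$\|UV^T\|_*\le\tfrac12\big(\|U\|_F^2+\|V\|_F^2\big).\tag{2}$$

We also use the Bramble-Hilbert lemma [21, Ch. 4]. If $Q\subset\mathbb R^2$ is a square of side $\ell$ and $\phi$ belongs to the Sobolev space $H^j(Q)$, then some polynomial $q$ of degree less than $j$ satisfies
$$\|\phi-q\|_{L^2(Q)}\le C_j\,\ell^j\|\nabla^j\phi\|_{L^2(Q)}.\tag{3}$$
For $j=0$, we take $q=0$.

### B. Proof of Lemma 1

Suppose that $x$ takes finitely many values $x_j$, with probabilities $\rho_j$, and let $X$ have columns $\rho_jx_j$. Since $f_W$ is positively homogeneous,
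$$R(W)=\min_{H\ge0}\|X-WH\|_1,\qquad E\|x\|_1=\|X\|_1.$$
Every non-negative matrix arises in this way.

A general $x$ is an $L^1$ limit of finitely valued non-negative random vectors in the same subspace. Every $f_W$ is 1-Lipschitz, so the corresponding errors converge uniformly in $W$. ■

### C. Proof of Theorem 1

Fix $p$ with
$$1<p<\frac{\sqrt k+1}{\sqrt k-1},\quad\text{equivalently}\quad 0<\frac{p-1}p<\frac2{\sqrt k+1}.\tag{4}$$
Since $k\ge9$, we have $p<2$. The following lemma describes one reweighting step.

*Lemma 2:* There is $\kappa=\kappa(k,p)\in(0,1)$ with the following property. Let $P\ge0$ have rank at most $k$ and no zero row or column. Then there are a scaling $Z$ of $P$ with $0\le Z\le1$, and finitely valued random vectors $\xi,\zeta$ with entries in $[1/2,2]$, such that
$$E\,\xi\zeta^T=1-Z,\qquad E\langle P,(\xi\zeta^T)^p\rangle\le(1-\kappa)\|P\|_1 .$$

*Proof.* Assume that $\|P\|_1=1$, and let $a,b,B$ be as in Section V-A. Define $\delta\in(0,1/2)$ and $\Gamma$ by
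$$\frac{p-1}p=\frac{2(1-2\delta)}{\sqrt k+1},\qquad\Gamma=\frac k\delta .$$
Choose a row set $I$ and a column set $J$ minimizing
$$\|B_{I\times J}\|_*+\Gamma\big(a(I^c)+b(J^c)\big),\tag{5}$$
where $a(I^c)=\sum_{i\notin I}a_i$, and similarly for $b$. Comparison with the full matrix, together with (1), gives $a(I^c)+b(J^c)\le\delta$.

Let $s_1\ge\dots\ge s_k\ge0$ be the leading singular values of $B_{I\times J}$, padded with zeros if necessary. Put $S_1=\sum s_l$ and $S_2=\sum s_l^2$. The singular value decomposition provides $u_i,v_j\in\mathbb R^k$, for $i\in I$ and $j\in J$, with
$$\langle u_i,v_j\rangle=\frac{P_{ij}}{a_ib_j},\qquad\sum_{i\in I}a_i\|u_i\|_2^2=\sum_{j\in J}b_j\|v_j\|_2^2=S_1 .$$
Set $u_i=0$ for $i\notin I$, and $v_j=0$ for $j\notin J$.

By (2), removing $i$ from $I$ lowers the first term of (5) by at least $a_i\|u_i\|_2^2/2$. It raises the second term by $\Gamma a_i$. Minimality gives $\|u_i\|_2^2\le2\Gamma$. In the same way, $\|v_j\|_2^2\le2\Gamma$.

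Testing $B_{I\times J}$ on the vectors $(\sqrt{a_i})_{i\in I}$ and $(\sqrt{b_j})_{j\in J}$ gives
$$s_1\ge\sum_{I\times J}P_{ij}\ge1-\delta .$$
For $t=s_1/(\sqrt k+1)$, we have
$$S_2-2tS_1=\sum_{l=1}^k(s_l-t)^2-kt^2\ge(s_1-t)^2-kt^2=0 .$$
Hence
$$\frac{p-1}pS_1\le\frac{1-2\delta}{1-\delta}S_2\le(1-\delta)S_2 .$$
Since $S_2\ge s_1^2\ge1/4$, it follows that
$$pS_2-(p-1)S_1\ge\delta/4.\tag{6}$$

Let $\sigma$ be uniform on $\{-1,1\}^k$. For $h>0$, define
$$\xi_i=1+h\langle u_i,\sigma\rangle,\quad\zeta_j=1-h\langle v_j,\sigma\rangle,\quad Z_{ij}=h^2\langle u_i,v_j\rangle .$$
Then $Z$ is a scaling of $P$, and $E\xi\zeta^T=1-Z$. The required ranges hold when $h\sqrt{2k\Gamma}\le1/2$. Taylor's formula gives
$$E(\xi_i\zeta_j)^p=1+\frac{p(p-1)}2h^2\big(\|u_i\|_2^2+\|v_j\|_2^2\big)-p^2h^2\langle u_i,v_j\rangle+\mathcal O(h^3),$$
with an implied constant depending only on $k$ and $p$.

Multiply by $P_{ij}$ and sum. Using $\sum P_{ij}\langle u_i,v_j\rangle=S_2$ and (6), we obtain
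$$E\langle P,(\xi\zeta^T)^p\rangle=1-ph^2\big(pS_2-(p-1)S_1\big)+\mathcal O(h^3)\le1-\frac{\delta h^2}4+\mathcal O(h^3).$$
A sufficiently small $h=h(k,p)$ proves the lemma with $\kappa=\delta h^2/8$. ■

The next lemma factorizes a product of scalings. Its error is $\tau^s$, whereas its cost grows only as $\tau^{-k}$.

*Lemma 3:* Let $P\ge0$ have rank at most $k$. Let $Z_1,\dots,Z_s$ be scalings of $P$ with entries in $[0,1]$, and let $0<\tau\le1$. There is a matrix $\Pi$ such that
$$0\le\Pi\le Z_1\circ\dots\circ Z_s\le\Pi+\tau^s$$
and
$$\operatorname{rank}_+(P\circ\Pi)\le\lceil2k/\tau\rceil^k(k+1)^{s+1}.$$

*Proof.* The geometric mean $G=(Z_1\circ\dots\circ Z_s)^{1/s}$ is again a scaling of $P$. It therefore has rank $e\le k$, and its entries lie in $[0,1]$. We may assume that $e\ge1$.

Choose rows $i_1,\dots,i_e$ of $G$ that span a parallelepiped of maximal volume. By Cramer's rule,
$$G_{ij}=\sum_lc_{il}G_{i_lj},\qquad c_i\in[-1,1]^e .$$
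Partition $[-1,1]^e$ into $\lceil2k/\tau\rceil^e$ cubes of side at most $\tau/k$, and group the rows accordingly. For the rows in a cube with lower corner $c^0$,
$$G_{ij}=y_j+\sum_l(c_{il}-c_l^0)G_{i_lj},\qquad y_j=\sum_lc_l^0G_{i_lj}.$$
On these rows, set $\chi_{ij}=1$ if $y_j\ge0$, and $\chi_{ij}=0$ otherwise.

If $\chi_{ij}=0$, then $G_{ij}<\tau$. Thus $\Pi=\chi\circ G^s$ satisfies the stated inequalities.

On each group of rows, $\chi\circ G$ is a sum of at most $k+1$ non-negative rank-one matrices. Hence $\chi\circ G^{s+1}$ is a sum of at most $(k+1)^{s+1}$ such matrices on that group. Finally, $P\circ\Pi$ is a scaling of $\chi\circ G^{s+1}$. Indeed, we can invert the non-zero scaling factors that define $G$, and both matrices vanish on the remaining rows and columns. ■

*Proof of Theorem 1.* Let $P\ge0$ have rank at most $k$ and $\|P\|_1=1$. We may delete its zero rows and columns. Fix an integer $s\ge1$. For $L\ge2$, put
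$$N=\lceil(p/\kappa)\ln L\rceil,\qquad\tau=L^{-1/s}.$$
Below, $C$ denotes constants depending only on $k,p,s$.

*(1) Reweighting.* Start with $F_0=1$. Given the positive rank-one matrix $F_t$, apply Lemma 2 to $P\circ F_t^p$. This yields a scaling $Z_t$ of $P$ and a distribution for $(\xi,\zeta)$. Draw from that distribution, and set $F_{t+1}=F_t\circ\xi\zeta^T$. Writing $E_t$ for expectation given the first $t$ draws, we have
$$E_tF_{t+1}=F_t\circ(1-Z_t),\qquad EF_t\le1,\qquad E\langle P,F_t^p\rangle\le(1-\kappa)^t.\tag{7}$$

*(2) An exact identity.* Let $T_t$ be the sum of all entrywise monomials of degree less than $s$ in $Z_0,\dots,Z_{t-1}$, with $T_0=1$. Let $U_t$ be the sum of all monomials of degree $s$ in $Z_0,\dots,Z_t$ that contain $Z_t$. Each formal monomial is counted once. Comparing monomials gives
$$Z_t\circ T_{t+1}=T_{t+1}-T_t+U_t .$$
Both $T_{t+1}$ and $U_t$ are determined by the first $t$ draws. By (7),
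$$E_t(F_{t+1}\circ T_{t+1})=F_t\circ T_t-F_t\circ U_t .$$
Taking expectations and summing over $t$, we obtain
$$1=E\sum_{t<N}F_t\circ U_t+E(F_N\circ T_N).\tag{8}$$
The matrices $U_0,\dots,U_{N-1}$ contain at most $N^s$ monomials in total. Also, $T_N\le sN^s$.

*(3) Truncation.* Replace every monomial in $U_t$ by the matrix $\Pi$ of Lemma 3, and call the sum $\tilde U_t$.

Write $(F_t)_{ij}=f_ig_j$ with $2^{-t}\le f_i\le2^t$. Form $\tilde F_t$ by keeping the entries with $2^{\lfloor\log_2f_i\rfloor}g_j\le L$ and setting the others to zero. Grouping the rows by $\lfloor\log_2f_i\rfloor$ shows that $\operatorname{rank}_+\tilde F_t\le2t+1$. All entries at most $L$ are kept, and all kept entries are at most $2L$. Therefore
$$0\le F_t-\tilde F_t\le L^{1-p}F_t^p,\qquad\tilde F_t^2\le(2L)^{2-p}F_t^p.\tag{9}$$

Put $Y=\sum_{t<N}\tilde F_t\circ\tilde U_t$. By Lemma 3, every outcome satisfies
$$\operatorname{rank}_+(P\circ Y)\le CN^{s+1}L^{k/s}.\tag{10}$$

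By (8), $0\le1-EY\le1$, and
$$1-EY=E(F_N\circ T_N)+E\sum_{t<N}F_t\circ(U_t-\tilde U_t)+E\sum_{t<N}(F_t-\tilde F_t)\circ\tilde U_t .$$
Jensen's inequality and (7) give $E\langle P,F_N\rangle\le(1-\kappa)^{N/p}\le1/L$. The other two terms are bounded by Lemma 3, (7) and (9). Thus
$$\langle P,1-EY\rangle\le sN^sL^{-1}+N^s\tau^s+N^sL^{1-p}\le CN^sL^{1-p}.\tag{11}$$
Moreover, $Y$ is a sum of at most $N^s$ terms, each bounded by one of the $\tilde F_t$. Hence (7) and (9) give
$$E\langle P,Y^2\rangle\le N^{2s}(2L)^{2-p}.\tag{12}$$

*(4) Sampling.* Let $\bar Y$ be the average of $M$ independent copies of $Y$. Separating bias and variance, and using (11) and (12), we get
$$E\langle P,|1-\bar Y|\rangle\le CN^s\Big(L^{1-p}+\sqrt{L^{2-p}/M}\Big),\tag{13}$$
$$E\langle P,(1-\bar Y)^2\rangle\le CN^{2s}\big(L^{1-p}+L^{2-p}/M\big).\tag{14}$$

Take $M=\lceil L^p\rceil$. By (10) and (13), some outcome $\hat P=P\circ\bar Y$ satisfies
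$$\|P-\hat P\|_1\le CN^sL^{1-p},\qquad\operatorname{rank}_+\hat P\le CN^{s+1}L^{p+k/s}.$$
Since $L\ge2$ is arbitrary and $N=\mathcal O(\ln L)$, we have $\mathcal E_k(r)=\mathcal O(r^{-\gamma})$ for every $\gamma<(p-1)/(p+k/s)$. Taking $s$ large and $p$ near the upper limit in (4) completes the proof. ■

### D. Proof of Theorem 2

Put $d=\lfloor\sqrt k\rfloor-2\ge19$. Let $\mathbb S\subset\mathbb C$ be the axis-parallel unit square centered at zero. Equip $\Omega=\mathbb S^{d+1}$ with Lebesgue measure $|\cdot|$, which is a probability measure. For $u,v\in\Omega$, define
$$\psi(u,v)=u_0+v_0+\sum_{l=1}^du_lv_l,\qquad A(u,v)=|\psi(u,v)|^2 .$$
The kernel $A=\psi\bar\psi$ is a sum of $(d+2)^2$ products of a function of $u$ and a function of $v$. Every matrix sampled from $A$ therefore has complex rank, and hence real rank, at most $k$.

We show that a large product set cannot imitate the quadratic vanishing of $A$ along $\{\psi=0\}$. This follows the pattern of Razborov's rectangle bound [22]. The conditioning in Lemma 5 is borrowed from direct-sum arguments [23], and its Fourier computation is the Plancherel identity for the Radon transform [24].

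In this subsection, $K$ and $c$ denote positive constants depending only on $d$, and $0<\eta<1$. For a function $\phi$ on $\mathbb C\cong\mathbb R^2$, put
$$\hat\phi(\omega)=\int\phi(z)e^{-2\pi\mathrm i\operatorname{Re}(\omega z)}dz,\qquad\mathcal H_j(\phi)=\int|\eta\omega|^{2j}|\hat\phi(\omega)|^2d\omega .$$
The same Fourier convention is used coordinatewise in several variables. Call a probability density $\phi$ *smooth* if $\mathcal H_j(\phi)\le\eta^8$ for some $j\in\{0,\dots,d\}$.

*Lemma 4:* If $\phi$ and $\phi'$ are smooth, then for all $|t|,|t'|\le\eta$,
$$(\phi*\phi')(t)\le K(\phi*\phi')(t')+K\eta^3 .$$

*Proof.* Splitting the frequencies at $|\omega|=1/\eta$ gives $\|\phi\|_2^2\le\pi\eta^{-2}+\eta^8$, and likewise for $\phi'$. In particular, the convolution is continuous.

Tile the plane by squares $Q$ of side $\eta$. Let $Q^*$ be the square of side $3\eta$ concentric with $-Q$. These larger squares have bounded overlap. By (3) and Plancherel's theorem, there are real polynomials $q_Q,q_Q'$ of degree at most $d$ with
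$$\sum_Q\|\phi-q_Q\|_{L^2(Q^*)}^2+\sum_Q\|\phi'-q_Q'\|_{L^2(Q)}^2\le K\eta^8 .$$
Because $\phi,\phi'\ge0$, this inequality remains true when the polynomials are replaced by their absolute values. Put
$$J_Q(t)=\int_Q|q_Q(t-z)|\,|q_Q'(z)|\,dz .$$
For $|t|\le\eta$, the Cauchy-Schwarz inequality gives
$$\Big|(\phi*\phi')(t)-\sum_QJ_Q(t)\Big|\le K(\eta^4\eta^{-1}+\eta^8)\le K\eta^3.\tag{15}$$

It remains to show that $J_Q(t)\le KJ_Q(t')$. This is trivial if either polynomial is zero. Otherwise, translate and rescale so that $Q=\mathbb S$ and $|t|,|t'|\le1$, and normalize both coefficient vectors to unit length. The integral is then a continuous, strictly positive function on a compact set of polynomials and shifts. Its maximum is at most $K$ times its minimum. Summing over $Q$ and applying (15) at $t$ and $t'$ proves the lemma. ■

*Lemma 5:* Let $\mathcal U,\mathcal V\subseteq\Omega$ be measurable, with $|\mathcal U||\mathcal V|\ge\eta^{2d-33}$. If $(u,v)$ is uniform on $\mathcal U\times\mathcal V$, then for every $0<\lambda\le1$,
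$$\Pr\{|\psi|\le\eta\}\le K\lambda^{-2}\Pr\{|\psi|\le\lambda\eta\}+K\eta^5 .$$

*Proof.* For $0\le l\le d$, condition on
$$\mathcal C_l=(u_1,\dots,u_l,v_{l+1},\dots,v_d).$$
Then $\psi$ is the sum of the two independent variables
$$u_0+\sum_{j>l}u_jv_j\qquad\text{and}\qquad v_0+\sum_{1\le j\le l}u_jv_j .$$
Denote their conditional densities by $\phi_l$ and $\phi_l'$. We first show that, with high probability, both are smooth for some $l$.

Let $\alpha_l$ and $\beta_l$ be the densities of $(u_1,\dots,u_l)$ and $(v_{l+1},\dots,v_d)$, evaluated at the observed points. Here $\alpha_0=\beta_d=1$. Put
$$\Lambda_l=\frac{\eta^{2(d-l)}\beta_l}{|\mathcal U|\alpha_l},\qquad\Lambda_l'=\frac{\eta^{2l}\alpha_l}{|\mathcal V|\beta_l}.$$
Since $\beta_0\le1/|\mathcal V|$ and $\alpha_d\le1/|\mathcal U|$, we have
$$\Lambda_l\Lambda_l'\le\eta^{33},\qquad\Lambda_0\le\eta^{33},\qquad\Lambda_d\ge1.\tag{16}$$

Fix $u_1,\dots,u_l$, and let $w$ be the conditional density of $(u_0,u_{l+1},\dots,u_d)$. Then $\|w\|_2^2\le\|w\|_\infty\le1/(|\mathcal U|\alpha_l)$, and
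$$\hat\phi_l(\omega)=\hat w(\omega,\omega v_{l+1},\dots,\omega v_d).$$
The substitution $v_j\mapsto\omega v_j$, for $j>l$, has real Jacobian $|\omega|^{2(d-l)}$. Plancherel's theorem therefore gives
$$\int_{\mathbb S^{d-l}}\mathcal H_{d-l}(\phi_l)\,dv_{l+1}\cdots dv_d\le\frac{\eta^{2(d-l)}}{|\mathcal U|\alpha_l}.$$
The variables $v_{l+1},\dots,v_d$ have density $\beta_l$, so $E[\mathcal H_{d-l}(\phi_l)/\Lambda_l]\le1$. By symmetry, $E[\mathcal H_l(\phi_l')/\Lambda_l']\le1$.

Since $\mathbb S$ has area one, we also have $E[\alpha_l/\alpha_{l+1}]\le1$ and $E[\beta_{l+1}/\beta_l]\le1$ for $l<d$. These two ratios are independent, so $E[\Lambda_{l+1}/\Lambda_l]\le\eta^{-2}$.

By Markov's inequality, outside an event of probability at most $3(d+1)\eta^5$, the following hold for all admissible $l$:
$$\mathcal H_{d-l}(\phi_l)\le\eta^{-5}\Lambda_l,\qquad\mathcal H_l(\phi_l')\le\eta^{-5}\Lambda_l',\qquad\Lambda_{l+1}\le\eta^{-7}\Lambda_l .$$
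In that case, take the largest $l$ with $\Lambda_l\le\eta^{13}$. By (16), it exists and is less than $d$. Thus $\Lambda_l\ge\eta^7\Lambda_{l+1}>\eta^{20}$, and (16) gives $\Lambda_l'\le\eta^{13}$. Both $\phi_l$ and $\phi_l'$ are then smooth.

Now fix $l$, and let $\mathcal G_l$ be the event that both densities are smooth. This event is determined by $\mathcal C_l$. On it, integrate Lemma 4 over $|t|\le\eta$ and average over $|t'|\le\lambda\eta$. This gives
$$\Pr\{|\psi|\le\eta\mid\mathcal C_l\}\le K\lambda^{-2}\Pr\{|\psi|\le\lambda\eta\mid\mathcal C_l\}+K\eta^5 .$$
Integrate over $\mathcal G_l$, sum over $l$, and add the probability that no $\mathcal G_l$ occurs. ■

Write $\mathcal N_t=\{(u,v):|\psi(u,v)|\le t\}$ and $K_0=2\max A+2$.

*Lemma 6:* Let $\hat A=\sum_{j=1}^rf_j(u)g_j(v)$, where the factors are bounded, measurable and non-negative, and suppose that $\iint\hat A\le K_0$. Put $\eta=r^{-1/(2d-36)}$. If $r$ is sufficiently large in terms of $d$, then
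$$\Delta:=\iint_{\mathcal N_\eta}\Big(\sqrt A-\sqrt{\hat A}\Big)^2\ge c\eta^4 .$$

*Proof.* Under Lebesgue measure, the density of $\psi$ is the convolution of $(1-|\operatorname{Re}z|)_+(1-|\operatorname{Im}z|)_+$ with the law of $\sum_{l\ge1}u_lv_l$. It is continuous, at most one, and positive at zero. For small $\eta$ and some $c_0=c_0(d)>0$, we therefore have
$$\iint_{\mathcal N_\eta}A\ge c_0\eta^4,\qquad\iint_{\mathcal N_{\lambda\eta}}A\le2\lambda^4\eta^4,\qquad|\mathcal N_\eta|\le\pi\eta^2.\tag{17}$$

Each product $f_jg_j$ is the integral, over $s,t>0$, of the indicators of the rectangles $\{f_j>s\}\times\{g_j>t\}$. Call a rectangle *small* if its measure is below $\mu=\eta^{2d-33}$.

Put $\bar f_j(u)=|\{u':f_j(u')\ge f_j(u)\}|$, and define $\bar g_j$ similarly. Every small rectangle of the $j$th product lies in the set $\{\bar f_j(u)\bar g_j(v)<\mu\}$. The variables $\bar f_j$ and $\bar g_j$ are independent, and each stochastically dominates a uniform variable on $[0,1]$. This set consequently has measure at most $\mu\ln(e/\mu)$. The union $\mathcal B$ of these $r$ sets satisfies
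$$|\mathcal B|\le r\mu\ln(e/\mu)=\eta^3\ln(e/\mu).$$

Small rectangles contribute nothing outside $\mathcal B$. Applying Lemma 5 to all other rectangles and integrating gives
$$\iint_{\mathcal N_\eta\setminus\mathcal B}\hat A\le K\lambda^{-2}\iint_{\mathcal N_{\lambda\eta}}\hat A+KK_0\eta^5 .$$
For $y,z\ge0$, we have $y\le2z+2(\sqrt y-\sqrt z)^2$. Use this inequality in both directions between $A$ and $\hat A$, and note that $A\le\eta^2$ on $\mathcal N_\eta$. With (17), we obtain
$$c_0\eta^4\le\eta^2|\mathcal B|+(2+4K\lambda^{-2})\Delta+8K\lambda^2\eta^4+2KK_0\eta^5 .$$
Choose $\lambda=\lambda(d)\in(0,1]$ with $8K\lambda^2\le c_0/2$. The first and last terms on the right are $o(\eta^4)$, which proves the lemma. ■

*Proof of Theorem 2.* Since $\mathcal E_k(r)$ is non-increasing, it suffices to treat large $r$. Let $\eta$ be as in Lemma 6.

Partition $\Omega$ into $m$ congruent cubes. Let $X\in\mathbb R_+^{m\times m}$ contain the values of $A$ at pairs of centers, and let $A_m$ be the corresponding step function. Choose $m$ so large that $|A_m-A|\le\eta^5$ everywhere. Any $\hat X$ with $\operatorname{rank}_+\hat X\le r$ defines a step function $\hat A$ that is a sum of $r$ non-negative products.

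If $\iint\hat A>K_0$, the inequality $y\le2z+2(\sqrt y-\sqrt z)^2$ gives
$$\iint\Big(\sqrt{A_m}-\sqrt{\hat A}\Big)^2\ge1.\tag{18}$$
Otherwise, Lemma 6 gives
$$\iint_{\mathcal N_\eta}\Big(\sqrt{A_m}-\sqrt{\hat A}\Big)^2\ge\Delta/2-\eta^5\ge c\eta^4.\tag{19}$$
Finally, $|y-z|\ge(\sqrt y-\sqrt z)^2$ and $\|X\|_1\le m^2\max A$. In either case,
$$\frac{\|X-\hat X\|_1}{\|X\|_1}\ge c\eta^4=c\,r^{-2/(d-18)}.$$
Since $d-18=\lfloor\sqrt k\rfloor-20$, the theorem follows. ■

### E. Proof of Theorem 3

We again discard zero rows and columns.

*Kullback-Leibler loss.* Let $P\ge0$ have rank at most $k$ and $\|P\|_1=1$, with row and column sums $a$ and $b$. Suppose that $\hat P\ge0$ and $\|P-\hat P\|_1\le\varepsilon\le1/e$. Put $Q=\hat P+\varepsilon ab^T$. This uses one more basis, and $\|P-Q\|_1\le2\varepsilon$.

Each term of $D(P\|Q)$ is at most $|P_{ij}-Q_{ij}|$ if $P_{ij}\le Q_{ij}$. Otherwise, it is at most
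$$(P_{ij}-Q_{ij})\ln(P_{ij}/Q_{ij}).$$
In the latter case, put $\theta_{ij}=P_{ij}/(a_ib_j)$, so that $P_{ij}/Q_{ij}\le\theta_{ij}/\varepsilon$. If $\theta_{ij}\le1/\varepsilon$, the logarithm is at most $2\ln(1/\varepsilon)$. If $\theta_{ij}>1/\varepsilon$, the whole term is at most
$$2P_{ij}\ln\theta_{ij}\le2\varepsilon\ln(1/\varepsilon)P_{ij}\theta_{ij}.$$
By (1), $\sum P_{ij}\theta_{ij}\le k$. Hence
$$D(P\|Q)\le2\varepsilon+(2k+4)\varepsilon\ln(1/\varepsilon),$$
and Theorem 1 gives the lower bound on $\gamma_{\rm KL}(k)$.

The upper bound follows from (18), (19) and the inequality $y\ln(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$.

*Squared Euclidean loss.* Let $\ell_i$ be the diagonal entries of the orthogonal projector onto the column space of $X$, and let $X_j$ be the $j$th column. Then $\sum\ell_i\le k$ and $X_{ij}\le\sqrt{\ell_i}\|X_j\|_2$. The scaling $P_{ij}=\sqrt{\ell_i}\|X_j\|_2X_{ij}$ therefore satisfies
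$$X^2\le P,\qquad\|P\|_1\le k\|X\|_F^2 .$$

Apply the construction of Section V-C to $P/\|P\|_1$, now with $M=\lceil L\rceil$. The matrix $\hat X=X\circ\bar Y$ is a scaling of $P\circ\bar Y$. By (10) and (14), some outcome satisfies
$$\|X-\hat X\|_F^2\le CN^{2s}L^{1-p}\|X\|_F^2,\qquad\operatorname{rank}_+\hat X\le CN^{s+1}L^{1+k/s}.$$
Taking $s$ large and $p-1$ close to $2/(\sqrt k-1)$ gives the lower bound on $\gamma_{\rm NMF}(k)$.

For the upper bound, use the matrices in the proof of Theorem 2. In case (18), $\iint(A_m-\hat A)^2\ge1$. In case (19), the Cauchy-Schwarz inequality and (17) give
$$\iint(A_m-\hat A)^2\ge\frac{(c\eta^4)^2}{\pi\eta^2}=\frac{c^2}{\pi}\,r^{-3/(d-18)}.$$
Since $\|X\|_F^2\le m^2(\max A)^2$, this proves the claim. ■

## VI. CONCLUSIONS

On non-negative data of rank $k$, the worst-case approximation exponent of MahNMF is $(2+o(1))/\sqrt k$. Combining bases additively thus improves the order of the exponent from $1/k$, as given by quantization and polytopes, to $1/\sqrt k$. Squared complex inner products are asymptotically the hardest data, for both the Manhattan and the Kullback-Leibler loss.

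These results concern fixed $k$ and growing $r$, and we have not optimized the constants that depend on $k$. The exact value of $\gamma(k)$ for an individual rank remains open: for $k\ge441$, our bounds place $1/\gamma(k)$ in an interval of length $11$. For the squared Euclidean loss, the leading constant is determined only to lie between $2$ and $3$.
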